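\documentclass[letterpaper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs,hyperref}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\M}{\mathbf{M}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\pdisc}{pdisc}
\DeclareMathOperator{\herdisc}{herdisc}
\DeclareMathOperator{\ov}{ov}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Sh}{Sh}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\supp}{supp}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newtheorem{innerrestate}{Restatement of Theorem}
\newenvironment{restate}[1]{\renewcommand\theinnerrestate{#1}\innerrestate}{\endinnerrestate}

\title{Partial Prefix Discrepancy Characterizes the Error of\\ Differentially Private Linear Queries}
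\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Discrepancy is a central tool for understanding private linear queries, but the known connections between the two lose logarithmic factors. Bairaktari, Dahl and Larsen showed that this loss is real: for continual counting, the optimal error exceeds the hereditary discrepancy by a factor $\log^{3/2}n$.

We identify a notion of discrepancy for which nothing is lost. The \emph{partial prefix discrepancy} of a matrix is the least $R$ such that, in every sequence of its columns, one can sign half of the terms and drop the rest so that all partial sums have norm at most $R$. For every matrix, every norm, and all fixed $\eps\ge0$ and $0<\delta<1$, we prove that this quantity equals the optimal error under $(\eps,\delta)$-differential privacy up to constant factors. The same quantity governs online balancing. If a $\delta$ fraction of a randomly signed stream may be deleted, the best achievable discrepancy is of order $R/\delta$, whether or not the future is known.

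As consequences, hereditary discrepancy bounds private error from below with no logarithmic loss, and the lower bound for continual counting is equivalent to a robust form of the lower bound for Tusn\'ady's problem in the plane.
\end{abstract}

\section{Introduction}

Which property of a collection of statistics determines how accurately it can be released privately? We study this question for \emph{linear queries}. A dataset is a vector $x\in\{0,1\}^n$ with one bit per individual, and the goal is to approximate $Ax$ for a public matrix $A\in\R^{m\times n}$. Histograms, marginals, range counts and running totals all have this form.

Since the work of Muthukrishnan and Nikolov \cite{MN12}, the standard answer has been discrepancy. For fixed privacy parameters, the optimal $\ell_\infty$ error is at least the hereditary discrepancy of $A$ divided by a logarithm, and at most $O(\log^{3/2}m)$ times the hereditary discrepancy \cite{MN12,NTZ13,MNT20}. The factorization norm $\gamma_2(A)$ narrows the gap to $O(\sqrt{\log m})$ for large datasets \cite{ENU20}.

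Neither parameter can close the gap. For the identity matrix, both parameters and the error are constant. For the prefix-sum matrix, the hereditary discrepancy is $1$ and $\gamma_2$ is $\Theta(\log n)$, while Bairaktari, Dahl and Larsen \cite{BDL26} proved that the error is $\Theta(\log^{3/2}n)$.

That exponent has since appeared in a problem with no privacy in it. Wei \cite{Wei26} showed that $\log^{3/2}n$ is the discrepancy of $n$ points in the plane with respect to rectangles. If one axis is read as time, this problem asks us to sign a \emph{sequence} of columns of the prefix-sum matrix so that \emph{all partial sums} stay small. We show that the agreement is an instance of a theorem that holds for every matrix and every norm. Table~\ref{tab} compares it with the earlier bounds.

\begin{table}[ht]
\centering
\begin{tabular}{llcc}
\toprule
\textbf{Parameter $p$} & \textbf{Norm} & \textbf{Lower Bound} & \textbf{Upper Bound}\\
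\midrule
Hereditary discrepancy \cite{MN12,NTZ13,MNT20} & $\ell_\infty$ & $p/\text{logarithm}$ & $p\log^{3/2}m$\\
$\gamma_2$, for large datasets \cite{ENU20} & $\ell_\infty$ & $p$ & $p\sqrt{\log m}$\\
Partial prefix discrepancy [this paper] & any & $p$ & $p$\\
\bottomrule
\end{tabular}
\caption{Bounds on the optimal error for fixed privacy parameters, omitting constant factors. The upper bounds in the first two rows are attained by prefix sums \cite{BDL26}.}
\label{tab}
\end{table}

We now give the definitions. Throughout, $\|\cdot\|$ is an arbitrary norm on $\R^m$ and $a_1,\dots,a_n$ are the columns of $A$. Two inputs are neighbors if their $\ell_1$ distance is $1$.

\begin{definition}[Differential Privacy \cite{DMNS06}]
A mechanism $\M$ is $(\eps,\delta)$-DP if $\Pr[\M(x)\in S]\le e^\eps\Pr[\M(x')\in S]+\delta$ for all neighbors $x,x'$ and all measurable $S$.
\end{definition}

The optimal error is
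\[
\err^{\eps,\delta}(A):=\inf_{\M\text{ is }(\eps,\delta)\text{-DP}}\ \max_{x\in\{0,1\}^n}\E\|\M(x)-Ax\|.
\]

\begin{definition}[Partial Prefix Discrepancy]
Given a sequence $j_1,\dots,j_T\in[n]$, with repetitions allowed, the \emph{height} of $\chi\in\{-1,0,1\}^T$ is
\[
\max_{t\le T}\Big\|\sum_{i\le t}\chi_i\,a_{j_i}\Big\|.
\]
We call $\chi$ a \emph{partial coloring} if at least $T/2$ of its entries are nonzero. Let $\pdisc_T(A)$ be the least $R$ such that every sequence of length $T$ has a partial coloring of height at most $R$, and let $\pdisc(A):=\sup_T\pdisc_T(A)$.
\end{definition}

Alternating the signs on the occurrences of each column shows that $\pdisc(A)$ is finite. The coloring may depend on the entire sequence, and it involves no randomness. Our main result is the following.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ such that for every matrix $A$, every norm, every $\eps\ge0$ and every $0<\delta<1$,
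\[
c\,e^{-2\eps}(1-\delta)^2\pdisc(A)\ \le\ \err^{\eps,\delta}(A)\ \le\ \frac{C}{\delta}\,\pdisc_n(A).
\]
The upper bound holds with probability one for a mechanism $\M(x)=A(x+Z)$, where $Z\in\Z^n$ is independent of $x$.
\end{theorem}

Thus for fixed privacy parameters, $\err^{\eps,\delta}(A)$, $\pdisc(A)$ and $\pdisc_n(A)$ agree up to constant factors. In particular, sequences of length $n$ are already as hard as arbitrarily long ones. The vector $x+Z$ is itself private and can be published one coordinate at a time. So for any linear queries on a stream fixed in advance, continual release costs only a constant factor more than offline release.

When individuals may share a data value, we can also track small privacy parameters.

\begin{theorem}\label{thm:small}
Let $0\le\eps\le1/4$, $0<\delta\le1/4$ and $\eta=\max\{\eps,\delta\}$. The optimal worst-case expected error of an $(\eps,\delta)$-DP mechanism on inputs $x\in\Z_{\ge0}^n$ is
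\[
\Omega\left(\frac{\pdisc(A)}{\eta}\right)\qquad\text{and}\qquad O\left(\frac{\pdisc(A)}{\eta}\log\frac{2\eta}{\delta}\right).
\]
The lower bound holds already for inputs with entries at most $1/\eta$.
\end{theorem}

The two bounds match whenever $\delta=\Omega(\eps)$. For much smaller $\delta$, no function of $\pdisc(A)$ can be tight. A single count and a large histogram both have $\pdisc=1$ in $\ell_\infty$, and their errors are of order $1/\eps$ and $\log(1/\delta)/\eps$ when $\delta\le\eps^2$ \cite{Vad17}.

\paragraph{Balancing With and Without Lookahead.}
The privacy parameter $\delta$ also has a meaning in discrepancy theory. In the \emph{thinning} problem, a sequence of columns is fixed and each term receives an independent uniform sign. An algorithm may delete terms, but it cannot change signs. It achieves \emph{height $R$ at rate $\delta$} if, for every sequence of every length $T$, it deletes at most $\delta T$ terms in expectation and all partial sums of the remaining terms always have norm at most $R$. An online algorithm decides on each term when it arrives. An offline algorithm first sees all columns and all signs.

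\begin{theorem}\label{thm:thin}
For every matrix, every norm and every $0<\delta\le1/2$, the optimal height at rate $\delta$ is $\Theta(\pdisc(A)/\delta)$, both for online and for offline algorithms.
\end{theorem}

The implied constants are absolute. By Theorem~\ref{thm:small}, this is also the order of the optimal error under $(0,\delta)$-DP. At a fixed rate, the comparison between online and offline algorithms even holds for each arrival distribution separately.

\begin{theorem}\label{thm:iid}
Let $0<\rho\le1/4$, let $w$ be a distribution on $[n]$, and let $T\ge\max\{n,12/\rho\}$. Suppose that with probability at least $1/2$, a sequence of $T$ independent draws from $w$ admits some $\chi\in\{-1,0,1\}^T$ with at most $\rho T$ zeros and height at most $R$. Then there is an online thinning algorithm that, on an infinite stream of independent draws from $w$, deletes each term with probability at most $4\rho$ and keeps height $O_\rho(R)$.
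\end{theorem}

\paragraph{The Exact Range of Hereditary Discrepancy.}
Recall that $\herdisc(A)=\max_{S\subseteq[n]}\min_{\chi\in\{-1,1\}^S}\|\sum_{j\in S}\chi_ja_j\|$. Combining our results with a lemma from the recent work on the Koml\'os conjecture \cite{GFL26,KL26} gives the following.

\begin{corollary}\label{cor:her}
For every matrix and every norm, $\herdisc(A)=O(\pdisc(A))$. Hence $\err^{\eps,\delta}(A)=\Omega_{\eps,\delta}(\herdisc(A))$.
\end{corollary}

In $\ell_\infty$, the ratio between private error and hereditary discrepancy therefore ranges exactly from $\Theta(1)$ to $\Theta(\log^{3/2}m)$. The upper end is due to \cite{BDL26}. The first assertion also says that partial colorings of all prefixes yield a full coloring of the total sum, without the logarithm that comes from iterating partial colorings.

\paragraph{Continual Counting and Tusn\'ady's Problem.}
Theorem~\ref{thm:main} turns every privacy lower bound for linear queries at fixed $\eps$ and $\delta>0$ into a discrepancy lower bound. Applied to \cite{BDL26}, it gives $n$ points in the plane such that every coloring of at least half of them has a rectangle with imbalance $\Omega(\log^{3/2}n)$. This recovers the worst-case bound of \cite{Wei26}. Conversely, the deletion-robust bounds of Lei \cite{Lei26} give the continual counting lower bound for all fixed $\eps$ and $\delta<1$, together with its analogue for boxes. Appendix~\ref{app:boxes} contains both deductions.

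\paragraph{Overview.}
All our proofs pass through one object, a distribution on $\Z^n$ whose samples $z$ have small $\|Az\|$ and which overlaps its own shift in every coordinate direction. The main step extracts such a distribution from colorings that may look arbitrarily far ahead. Section~\ref{sec:overview} explains the ideas, Section~\ref{sec:main} proves Theorem~\ref{thm:main}, and Sections~\ref{sec:small} and~\ref{sec:thin} prove the remaining theorems. Our arguments show that the optimal noise exists but do not sample it efficiently. We do not characterize pure DP, and we do not claim that the zeros in the definition of $\pdisc$ can be removed.

\section{Related Work}

\paragraph{Private Linear Queries.}
Factorization mechanisms with Gaussian noise are optimal up to constants for mean squared error on large datasets \cite{ENU20}. For $\ell_\infty$ error, other noise distributions can do better \cite{GKM21,DK22}. Continual counting is now understood for all privacy parameters \cite{BDL26,HL26}. A reduction to data-independent noise for real inputs appears in \cite{BDKT12}, and \cite{BDL26} adapt it to binary inputs using the structure of prefix sums. Lemmas~\ref{lem:mech} and~\ref{lem:amp} below give such a reduction for every matrix with binary inputs, at a constant factor in error.

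\paragraph{Prefix Discrepancy.}
Bounds for signed series go back to Banaszczyk \cite{Ban12} and earlier; see \cite{BJMSS22} for background. Nikolov \cite{Nik17} used them to prove the upper bound $O(\log^{d-1/2}n)$ for Tusn\'ady's problem. Matching lower bounds were proved in the plane by Wei \cite{Wei26} and in all dimensions by Wengiel \cite{Wen26} and Lei \cite{Lei26}. Wei's proof takes a union bound over colorings of a random point set, and our Lemma~\ref{lem:count} is also a first moment argument. It differs in using no geometry, and in producing a noise distribution from the colorings.

\paragraph{Online Balancing and Thinning.}
Online thinning was introduced in \cite{DFGR19}. Smirnov and Vershynin \cite{SV25,SV26} introduced the two-sample version and the stationary Metropolis rule. Our Lemma~\ref{lem:metro} is their rule on a lattice. The result closest to Theorems~\ref{thm:thin} and~\ref{thm:iid} is Lei's theorem \cite{Lei26} that, for boxes and a fixed deletion fraction, online thinning attains the offline prefix bound. Nikolov, Tang and Ullman \cite{NTU26} derive algorithms for both private query release and online discrepancy from online matrix factorizations. We know of no earlier result that equates private error with a discrepancy parameter up to constant factors.

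\section{Proof Overview and Main Ideas}\label{sec:overview}

Let $Z\in\Z^n$ be a random vector with $\|AZ\|\le R$. If $Z$ and $Z+e_j$ have almost the same distribution for every $j$, then $A(x+Z)$ is private and has error at most $R$. Our plan is to show that privacy and partial prefix colorings are each equivalent to the existence of such a $Z$.

\paragraph{Constant Overlap Is Enough.}
Suppose only that the distributions of $Z$ and $Z+e_j$ share a constant fraction of their mass. Then, with constant probability, $Z$ contains a hidden fair coin multiplying $e_j$. Add independent copies of $Z$ scaled by $1,2,4,\dots,s/2$. The hidden coins become the binary digits of a uniform number below $s$, which masks a unit shift up to statistical distance $1/s$. Some digits may be missing, so we use more copies at the finer scales, where they are cheap. The total norm is $O(sR)$. The construction does not depend on $j$, so it protects all coordinates at once.

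\paragraph{From Privacy to Colorings.}
Run a private mechanism on a uniformly random $x$, round its answer to a binary dataset $\hat x$, and let $Z=\hat x-x$. Flipping $x_j$ shifts $Z$ by $e_j$, and privacy says that the flip often leaves $\hat x$ unchanged. This gives constant overlap. After amplification, a Metropolis walk with the law of $Z$ as its stationary distribution accepts most proposed steps and never leaves the support. The accepted steps form a partial coloring of small height.

\paragraph{The Obstacle of Lookahead.}
For the converse, feed a random sequence of columns to a coloring algorithm and take its position at a random time as the noise. For an online algorithm the position is independent of the next column, and we would expect overlap in every direction. An offline algorithm, however, can prepare for the next column. It might visit positions from which \emph{only} that column is safe, and then there would be no overlap in a typical direction.

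\paragraph{Counting Walks.}
The offline algorithm has only three choices per step, which is too few to prepare in this way. We make this precise by counting. The expected number of colorings that stay in a region is a sum of entries of the $T$-th power of a fixed matrix, the weighted adjacency matrix of the region. If good colorings exist, this matrix has an eigenvalue bounded below by a constant. The square of its top eigenvector is a distribution with constant overlap on average over the columns, and the minimax theorem handles all columns at once.

This is where prefixes are needed. The constraint at every time is what lets us restrict the matrix to the region before taking its power. Hereditary discrepancy constrains only the endpoint.

\paragraph{Small Deletion Rates.}
For Theorem~\ref{thm:thin} we repeat each column about $s^2$ times, where $s$ is of order $1/\delta$. A block then moves the walk by about $s$, and deletions adjust this move only slightly. The adjustment has about $s$ possible values, which is too many for the counting argument. We therefore absorb most adjustments into an auxiliary noise supplied by our own upper bound. Its norm is a small fraction of $s\cdot\pdisc(A)$, so it can be subtracted at the end.

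\section{Formal Proof of the Characterization}\label{sec:main}

\begin{restate}{\ref{thm:main}}
For $\eps\ge0$ and $0<\delta<1$, we have $c\,e^{-2\eps}(1-\delta)^2\pdisc(A)\le\err^{\eps,\delta}(A)\le C\pdisc_n(A)/\delta$. The upper bound holds with probability one for a mechanism $A(x+Z)$ with $Z\in\Z^n$ independent of $x$.
\end{restate}

A \emph{noise} is a finitely supported probability distribution $\mu$ on $\Z^n$. Its \emph{radius} and its \emph{overlap} in direction $v\in\Z^n$ are
\[
\rad(\mu):=\max_{z\in\supp\mu}\|Az\|,\qquad \ov(\mu,v):=\sum_z\min\{\mu(z),\mu(z+v)\}.
\]
We write $\ov_j(\mu)$ for $\ov(\mu,e_j)$. If $Z\sim\mu$, then $\ov(\mu,v)=1-\TV(Z,Z+v)$, where $\TV$ is total variation distance. The overlap is concave in $\mu$, and it cannot decrease when an independent vector is added to $Z$. The operator norm of a matrix $Q$ is written $\|Q\|_{\rm op}$.

\paragraph{From a Mechanism to Noise.}

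\begin{lemma}\label{lem:mech}
Suppose an $(\eps,\delta)$-DP mechanism on $\{0,1\}^n$ has expected error at most $E$ on every input, and let $\kappa=e^{-\eps}(1-\delta)$. Then there is a noise $\mu$ with $\rad(\mu)\le8E/\kappa$ and $\ov_j(\mu)\ge\kappa/4$ for all $j$.
\end{lemma}

\begin{proof}
Replace the output $\M(x)$ by a vector $\hat x\in\{0,1\}^n$ minimizing $\|A\hat x-\M(x)\|$, with ties broken in a fixed order. This preserves privacy, and $\|A(\hat x-x)\|\le2\|\M(x)-Ax\|$. Let $P_x$ be the law of $\hat x$.

For neighbors $x,x'$, let $S=\{y:P_x(y)\le P_{x'}(y)\}$. The inequality $P_{x'}(S)\le e^\eps P_x(S)+\delta$ gives
\[
\sum_y\min\{P_x(y),P_{x'}(y)\}=P_x(S)+P_{x'}(S^c)\ge\kappa.
\]
Put $R=8E/\kappa$, and let $P'_x$ be the restriction of $P_x$ to those $y$ with $\|A(y-x)\|\le R$. By Markov's inequality, the restriction removes mass at most $\kappa/4$. Hence $\sum_y\min\{P'_x(y),P'_{x'}(y)\}\ge\kappa/2$.

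Draw $x$ uniformly. Let $\mu$ be the law of $\hat x-x$, where this vector is replaced by $0$ if $\|A(\hat x-x)\|>R$. Then $\rad(\mu)\le R$ and $\mu(z)\ge2^{-n}\sum_xP'_x(x+z)$. Therefore
\[
\min\{\mu(z),\mu(z+e_j)\}\ge2^{-n}\sum_{x:\,x_j=0}\min\big\{P'_{x+e_j}(x+e_j+z),\ P'_x(x+e_j+z)\big\}.
\]
Summing over $z$ gives $\ov_j(\mu)\ge\frac12\cdot\frac\kappa2$.
\end{proof}

\paragraph{From Noise to Colorings.}
The next lemma is the Metropolis rule of \cite{SV26}.

\begin{lemma}\label{lem:metro}
Let $\mu$ be a noise and $g$ a positive integer. There is an online thinning algorithm with height at most $2\rad(\mu)/g$ that, on any fixed sequence $j_1,j_2,\dots$, keeps term $t$ with probability $\ov(\mu,ge_{j_t})$. In particular, if $\ov(\mu,ge_j)\ge1/2$ for all $j$, then $\pdisc(A)\le2\rad(\mu)/g$.
\end{lemma}

\begin{proof}
Draw $S_0\sim\mu$. When column $j_t$ arrives with sign $\sigma_t$, propose $S'=S_{t-1}+\sigma_tge_{j_t}$. With probability $\min\{1,\mu(S')/\mu(S_{t-1})\}$, keep the term and set $S_t=S'$. Otherwise delete it and set $S_t=S_{t-1}$.

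Suppose $S_{t-1}\sim\mu$. The moves from $z$ to $z+ge_{j_t}$ and from $z+ge_{j_t}$ to $z$ each have probability $\frac12\min\{\mu(z),\mu(z+ge_{j_t})\}$. So $S_t\sim\mu$, and the term is kept with the stated probability. The sum of the kept terms up to time $t$ is $A(S_t-S_0)/g$, which has norm at most $2\rad(\mu)/g$. If every term is kept with probability at least $1/2$, then some outcome is a partial coloring.
\end{proof}

\paragraph{From Colorings to Noise.}
We state the counting argument in the generality needed for Theorem~\ref{thm:iid}. For $0<\alpha\le1$, let $\theta(\alpha):=\frac18\cdot48^{-2/\alpha}$.

\begin{lemma}\label{lem:count}
Let $T\ge n$, let $w$ be a distribution on $[n]$, and let $B\subseteq[n]$. Draw $j_1,\dots,j_T$ independently from $w$. Suppose that with probability at least $1/4$ there is a $\chi\in\{-1,0,1\}^T$ of height at most $R$ for which
\[
N(\chi):=|\{t:\chi_t\ne0,\ j_t\in B\}|\ge\alpha T.
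\]
Then some noise $\mu$ supported on $\Omega:=\{z\in\Z^n:\|z\|_1\le T,\ \|Az\|\le R\}$ satisfies
\[
\sum_{j\in B}w_j\ov_j(\mu)\ge\theta(\alpha).
\]
\end{lemma}

\begin{proof}
Splitting $z$ into its positive and negative parts shows that $|\Omega|\le\binom{2n+T}{T}\le8^T$. Let $Q_j$ be the symmetric matrix indexed by $\Omega$ with $Q_j(z,z')=1$ if $z'-z=\pm e_j$, and $0$ otherwise. Then $\|Q_j\|_{\rm op}\le2$. Put $\lambda=48^{1/\alpha}$. Define $W_j=I+\lambda Q_j$ for $j\in B$ and $W_j=I+Q_j$ for $j\notin B$, and let
\[
Q=\sum_{j\in B}w_jQ_j,\qquad W=\sum_jw_jW_j.
\]
Then $\|W\|_{\rm op}\le3+\lambda\|Q\|_{\rm op}$.

The vectors $\chi$ of height at most $R$ correspond exactly to the walks $\sum_{i\le t}\chi_ie_{j_i}$ that start at $0$ and stay in $\Omega$. Write $\mathbf 1_0$ for the indicator of the origin and $\mathbf 1$ for the all-ones vector on $\Omega$. Then
\[
\mathbf 1_0^\top W_{j_1}\cdots W_{j_T}\mathbf 1=\sum_{\chi\text{ of height}\le R}\lambda^{N(\chi)}.
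\]
The factors on the left are independent, so taking expectations gives
\[
\tfrac14\lambda^{\alpha T}\le\mathbf 1_0^\top W^T\mathbf 1\le|\Omega|^{1/2}\|W\|_{\rm op}^T\le3^T\big(3+\lambda\|Q\|_{\rm op}\big)^T.
\]
Taking $T$-th roots yields $3+\lambda\|Q\|_{\rm op}\ge\lambda^\alpha/12=4$. Thus $\|Q\|_{\rm op}\ge1/\lambda$.

Since $Q$ is symmetric with nonnegative entries, there is a unit vector $\phi\ge0$ with $\phi^\top Q\phi=\|Q\|_{\rm op}$. Extend $\phi$ by zero outside $\Omega$ and let $\mu=\phi^2$. Writing a product of two numbers as their minimum times their maximum, Cauchy--Schwarz gives
\[
\phi^\top Q_j\phi=2\sum_z\phi(z)\phi(z+e_j)\le2\sqrt{2\ov_j(\mu)}.
\]
A second application of Cauchy--Schwarz gives $1/\lambda\le\big(8\sum_{j\in B}w_j\ov_j(\mu)\big)^{1/2}$, as required.
\end{proof}

\begin{lemma}\label{lem:base}
There is a noise $\mu_0$ with $\rad(\mu_0)\le\pdisc_n(A)$ and $\ov_j(\mu_0)\ge\theta_0:=\theta(1/2)$ for all $j$.
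\end{lemma}

\begin{proof}
Lemma~\ref{lem:count} applies to every $w$ with $T=n$, $B=[n]$, $\alpha=1/2$ and $R=\pdisc_n(A)$. The set $\Omega$ does not depend on $w$. The function $\sum_jw_j\ov_j(\mu)$ is continuous, linear in $w$, and concave in the distribution $\mu$ on $\Omega$. By the minimax theorem, a single $\mu$ works for all $w$.
\end{proof}

\paragraph{Amplifying the Overlap.}
We use the classical extraction of a fair coin from a distribution that overlaps its shift \cite{Min73}. Fix $j$ and let $\nu(z)=\min\{\mu(z),\mu(z+e_j)\}$. The measure $\frac12(\nu(z)+\nu(z-e_j))$ has mass $\ov_j(\mu)$ and is at most $\mu(z)$ everywhere. A sample from $\mu$ can therefore be written as
\begin{equation}\label{eq:coin}
Z=Z'+I\xi\,e_j,
\end{equation}
where $I\in\{0,1\}$ equals $1$ with probability $\ov_j(\mu)$, and $\xi\in\{0,1\}$ is a fair coin independent of $(Z',I)$. We call the sample \emph{active} if $I=1$.

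\begin{lemma}\label{lem:amp}
Let $\mu$ be a noise, let $0<\theta\le1$, and let $s=2^J$ for an integer $J\ge0$. There is a noise $\mu^{(s)}$ of radius at most $6s\rad(\mu)/\theta$ with the following property. For every $j$ with $\ov_j(\mu)\ge\theta$, a sample from $\mu^{(s)}$ can be written as $V+Ue_j$, jointly with a variable $F\in\{0,\dots,J\}$, so that
\begin{enumerate}
\item given $(V,F)$, the number $U$ is uniform on $\{0,\dots,s2^{-F}-1\}$, and
\item $\Pr[F=l]\le4^{-l}$ for every $l\ge1$.
\end{enumerate}
In particular, $\Pr[F=0]\ge2/3$, $\E[2^F]\le2$, $\E[F2^F]\le2$ and $\ov_j(\mu^{(s)})\ge1-2/s$.
\end{lemma}

\begin{proof}
Let $k_l=\lceil2l/\theta\rceil\le3l/\theta$, and let $\mu^{(s)}$ be the law of
\[
\sum_{l=1}^J2^{J-l}\sum_{i=1}^{k_l}Z_{l,i},
\]
where the $Z_{l,i}$ are independent samples from $\mu$. The radius bound follows from $\sum_ll2^{-l}=2$.

Fix $j$ and decompose every sample as in \eqref{eq:coin}. Level $l$ has no active sample with probability at most $(1-\theta)^{k_l}\le4^{-l}$. Let $F$ be the largest such level, or $0$ if there is none. For each $l>F$, let $\xi_l$ be the coin of the first active sample at level $l$. Put $U=\sum_{l>F}2^{J-l}\xi_l$, and let $V$ be the sum of all the remaining contributions. Given $(V,F)$, the coins $\xi_l$ are independent and fair, which proves the first property.

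The bounds on $F$ follow by summation. Finally, given $(V,F)$, shifting $U$ by one changes its law by $2^F/s$ in total variation, and $\E[2^F/s]\le2/s$.
\end{proof}

From now on, $\mu_0^{(s)}$ denotes the result of applying Lemma~\ref{lem:amp} to $\mu_0$ with $\theta=\theta_0$. With $C_1:=6/\theta_0$, it satisfies
\begin{equation}\label{eq:noise}
\rad(\mu_0^{(s)})\le C_1s\pdisc_n(A),\qquad\ov_j(\mu_0^{(s)})\ge1-2/s\quad\text{for all }j.
\end{equation}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the upper bound, let $s$ be the least power of two with $s\ge2/\delta$, and draw $Z\sim\mu_0^{(s)}$. By \eqref{eq:noise}, releasing $x+Z$ is $(0,\delta)$-DP, and $\|AZ\|\le4C_1\pdisc_n(A)/\delta$ always.

For the lower bound, take any $(\eps,\delta)$-DP mechanism with error $E$. Apply Lemma~\ref{lem:mech}, followed by Lemma~\ref{lem:amp} with $\theta=\kappa/4$ and $s=4$. This gives a noise of radius at most $768E/\kappa^2$ whose overlaps are all at least $1/2$. By Lemma~\ref{lem:metro}, $\pdisc(A)\le1536E/\kappa^2$.
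\end{proof}

\section{Formal Extension to Small Privacy Parameters}\label{sec:small}

\begin{restate}{\ref{thm:small}}
Let $0\le\eps\le1/4$, $0<\delta\le1/4$ and $\eta=\max\{\eps,\delta\}$. On inputs in $\Z_{\ge0}^n$, the optimal error is $\Omega(\pdisc(A)/\eta)$ and $O(\pdisc(A)\log(2\eta/\delta)/\eta)$. The lower bound needs only entries at most $1/\eta$.
\end{restate}

\paragraph{The Lower Bound.}
The outputs of an $(\eps,\delta)$-DP mechanism $\M$ on neighboring inputs have total variation distance at most $\eps+\delta\le2\eta$. Let $s=\lfloor1/(4\eta)\rfloor\ge1/(8\eta)$. By the triangle inequality, $x\mapsto\M(sx)/s$ is $(0,1/2)$-DP on $\{0,1\}^n$. Theorem~\ref{thm:main} shows that $\M$ has error $\Omega(s\pdisc(A))$.

\paragraph{A One-Dimensional Noise.}
If $\delta\ge\eps$, the mechanism of Theorem~\ref{thm:main} already gives the upper bound, since it works on all integer inputs. For $\delta<\eps$ we need a smoother distribution along each line.

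\begin{lemma}\label{lem:line}
Let $X=sH+U_1+U_2$, where $H\sim\mathrm{Bin}(M,1/2)$ with $M\ge1$, the variables $U_1,U_2$ are uniform on $\{0,\dots,s-1\}$, and all three are independent. Then $X$ and $X+1$ satisfy the DP inequality in both directions with parameters $(2/s,\ O(e^{-\Omega(M)})/s)$.
\end{lemma}

\begin{proof}
Let $b$ and $p$ be the mass functions of $H$ and $X$. Then $p(x)=s^{-2}\sum_{y=x-s+1}^xb(\lfloor y/s\rfloor)$. For $q=\lfloor x/s\rfloor$, it follows that
\[
p(x)-p(x-1)=\frac{b(q)-b(q-1)}{s^2},\qquad\min\{p(x),p(x-1)\}\ge\frac{\min\{b(q),b(q-1)\}}{s}.
\]
If $(M+1)/4\le q\le3(M+1)/4$, then $b(q)/b(q-1)=(M+1-q)/q\in[1/3,3]$. In this case $p(x)$ and $p(x-1)$ are within a factor $1+2/s\le e^{2/s}$ of each other. The sum of $|p(x)-p(x-1)|$ over all other $x$ is at most $\frac2s\Pr[|H-M/2|\ge(M-1)/4]$, and Hoeffding's inequality finishes the proof.
\end{proof}

\paragraph{The Upper Bound.}
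Let $s$ be the least power of two with $s\ge2/\eps$. For an integer $k\ge2$, put $k'=\lceil k/\theta_0\rceil$ and
\[
Z=Y_0+Y_1+\dots+Y_k+s(Z_1+\dots+Z_{k'}),
\]
where $Y_i\sim\mu_0^{(s)}$ and $Z_i\sim\mu_0$ are all independent. Then $\|AZ\|=O(ks\pdisc(A))$ always.

Fix $j$. Decompose $Y_1,\dots,Y_k$ as in Lemma~\ref{lem:amp} and the $Z_i$ as in \eqref{eq:coin}. Let $\mathcal G$ be the event that at least two of $Y_1,\dots,Y_k$ have $F=0$ and that the number $M$ of active $Z_i$ is at least $k/2$. By Chernoff bounds, $\mathcal G$ fails with probability $O(e^{-\Omega(k)})$.

On $\mathcal G$, condition on everything except the coins of the active $Z_i$ and the variables $U$ of the first two $Y_i$ with $i\ge1$ and $F=0$. Then $Z$ is a fixed vector plus $Xe_j$, with $X$ as in Lemma~\ref{lem:line}. Outside $\mathcal G$, condition on everything except $Y_0$, which is independent of $\mathcal G$. Then $Z$ and $Z+e_j$ are at total variation distance at most $2/s$.

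Averaging over the two cases, $x+Z$ is $(2/s,\ O(e^{-\Omega(k)})/s)$-DP. Since $2/s\le\eps$, a choice of $k=O(\log(2\eps/\delta))$ makes it $(\eps,\delta)$-DP. This proves Theorem~\ref{thm:small}.\qed

\section{Formal Extension to Thinning}\label{sec:thin}

\begin{restate}{\ref{thm:thin}}
For $0<\delta\le1/2$, the optimal height at rate $\delta$ is $\Theta(\pdisc(A)/\delta)$, both online and offline.
\end{restate}

Write $\Gamma=\pdisc(A)$. The online upper bound is Lemma~\ref{lem:metro} applied to $\mu_0^{(s)}$, with $g=1$ and $s$ the least power of two that is at least $2/\delta$.

For the lower bound, suppose an offline algorithm achieves height $R$ at rate $\delta$. On every sequence, some outcome of the algorithm is a partial coloring, so $R\ge\Gamma$. We may therefore assume that $\delta$ is smaller than a suitable absolute constant.

Let $\beta=1/384$, and let $q$ be the least power of two with $q\ge4C_1$. Let $s$ be the largest power of two with
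\begin{equation}\label{eq:s}
32\big(1+\ln(8/\beta)\big)\,\delta sq\le\beta.
\end{equation}
Then $s=\Theta(1/\delta)$, and $s\ge q$ for small $\delta$. Put
\[
u=s/q,\qquad\tau=16s^2,\qquad R'=R+s\Gamma/2.
\]
We will find a noise $\nu$ with $\rad(\nu)\le R'$ and $\ov(\nu,2se_j)\ge1/2$ for all $j$. Lemma~\ref{lem:metro} then gives $\Gamma\le R'/s$. This rearranges to $R\ge s\Gamma/2$, which proves the theorem.

\paragraph{Repeating Columns.}
Let $b$ be the largest $\ell_1$ norm of a point in the support of $\mu_0^{(u)}$, and let
\[
\Omega=\{z\in\Z^n:\|z\|_1\le\tau T+2b,\ \|Az\|\le R'\}.
\]
As $|\Omega|$ grows at most polynomially in $T$, we can fix $T$ so large that $|\Omega|^{-1/(2T)}\ge1-\beta$. By the minimax theorem, it suffices to find, for each distribution $w$ on $[n]$, a noise $\nu$ on $\Omega$ with $\sum_jw_j\ov(\nu,2se_j)\ge1/2$.

Draw $j_1,\dots,j_T$ independently from $w$, repeat each of them $\tau$ times in a row, and run the algorithm on this sequence. Let $G_t$ be the sum of the signs in block $t$, and let $D_t$ be the sum of the deleted signs in that block. The pairs $(j_t,G_t)$ are i.i.d., and
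\begin{equation}\label{eq:blocks}
\Big\|A\sum_{i\le t}(G_i-D_i)e_{j_i}\Big\|\le R\quad\text{for all }t,\qquad\sum_t\E|D_t|\le\delta\tau T.
\end{equation}

\paragraph{Absorbing the Deletions.}
Condition on all the triples $(j_t,G_t,D_t)$. We construct vectors $Y_0,\dots,Y_T$, each with law $\mu_0^{(u)}$, starting from a fresh sample $Y_0$.

Given $Y_{t-1}$, draw $(V,U,F_t)$ from the decomposition of Lemma~\ref{lem:amp} in direction $j_t$, conditioned on $V+Ue_{j_t}=Y_{t-1}$. Put
\[
L_t=u2^{-F_t},\qquad m_t=\Big\lfloor\frac{U+D_t}{L_t}\Big\rfloor,\qquad Y_t=V+(U+D_t-m_tL_t)e_{j_t}.
\]
This replaces $U$ by $(U+D_t)\bmod L_t$, which is again uniform given $(V,F_t)$. So $Y_t$ has the right law. Given $F_t$, the integer $m_t$ has mean $D_t/L_t$ and never has the opposite sign to $D_t$. Hence
\begin{equation}\label{eq:m}
\E\big[|m_t|\,\big|\,F_t\big]=|D_t|\,2^{F_t}/u.
\end{equation}
Moreover,
\[
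\sum_{i\le t}(G_i-m_iL_i)e_{j_i}=\sum_{i\le t}(G_i-D_i)e_{j_i}+Y_t-Y_0.
\]
By \eqref{eq:noise}, $\|A(Y_t-Y_0)\|\le2C_1u\Gamma\le s\Gamma/2$. Together with \eqref{eq:blocks}, this shows that the walk on the left stays in $\Omega$.

\paragraph{Counting Corrected Walks.}
A \emph{correction} is either trivial, with value $0$ and weight $1$, or a pair $(f,m)$ of integers with $0\le f\le\log_2u$ and $m\ne0$. Such a pair has value $mu2^{-f}$ and weight $\beta2^{-f-|m|-2}$. The nontrivial corrections have total weight at most $\beta$.

For $v\in\Z^n$, let $\Sh(v)$ be the matrix on $\Omega$ whose $(z,z')$ entry is $1$ if $z'=z+v$, and $0$ otherwise. It has operator norm at most $1$. With $(j,G)$ distributed as $(j_1,G_1)$, define
\[
P=\E\,\Sh(Ge_j),\qquad W=\sum_{\text{corrections}}\text{weight}\cdot\E\,\Sh\big((G-\text{value})e_j\big).
\]
Then $P$ is symmetric and $\|W\|_{\rm op}\le\|P\|_{\rm op}+\beta$. By independence, $\mathbf 1_0^\top W^T\mathbf 1$ is the expected total weight of the sequences of corrections that keep the walk in $\Omega$, where the weight of a sequence is the product of the weights of its terms.

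We constructed one such sequence above. Its $t$-th term is $(F_t,m_t)$, or the trivial correction if $m_t=0$. The weight $\omega_t$ of this term satisfies $\ln(1/\omega_t)\le|m_t|(F_t+\ln(8/\beta))$. By \eqref{eq:m}, Lemma~\ref{lem:amp}, \eqref{eq:blocks} and \eqref{eq:s},
\[
\sum_t\E\ln(1/\omega_t)\le2\big(1+\ln(8/\beta)\big)\frac{\delta\tau T}{u}\le\beta T.
\]
Jensen's inequality now gives
\[
e^{-\beta T}\le\E\prod_t\omega_t\le\mathbf 1_0^\top W^T\mathbf 1\le|\Omega|^{1/2}\big(\|P\|_{\rm op}+\beta\big)^T.
\]
By the choice of $T$, we obtain $\|P\|_{\rm op}\ge1-3\beta=1-1/128$.

\paragraph{Passing to a Fixed Shift.}
Let $\phi\ge0$ be a unit vector with $\phi^\top P\phi=\|P\|_{\rm op}$, extended by zero outside $\Omega$. Put $\nu=\phi^2$ and $d_j(g)=1-\ov(\nu,ge_j)$. Cauchy--Schwarz gives $d_j(g)\le\|\phi-\phi(\cdot+ge_j)\|_2$, and so
\[
\E\,d_j(G)\le\sqrt{2-2\|P\|_{\rm op}}\le1/8.
\]
The binomial distribution is unimodal with largest mass at most $\tau^{-1/2}$. Hence $\TV(G,G+2s)\le s/\sqrt\tau=1/4$. The triangle inequality gives $d_j(2s)\le d_j(G)+d_j(G+2s)$. Taking expectations,
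\[
\sum_jw_jd_j(2s)\le\frac18+\frac18+\frac14=\frac12.
\]
This proves Theorem~\ref{thm:thin}.\qed

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
Let $\theta=\theta(\rho)$, and consider any $B\subseteq[n]$ with $w(B)\ge3\rho$. By Chebyshev's inequality, fewer than $2\rho T$ draws land in $B$ with probability at most $3/(\rho T)\le1/4$. The hypothesis of Lemma~\ref{lem:count} therefore holds with $\alpha=\rho$. We obtain a noise $\mu_B$ of radius at most $R$ with $\sum_{j\in B}w_j\ov_j(\mu_B)\ge\theta$. In particular, the indices $j\in B$ with $\ov_j(\mu_B)\ge\theta/2$ have total weight at least $\theta/2$.

Start from $B=[n]$, remove these indices, and repeat until $w(B)<3\rho$. This takes at most $2/\theta$ rounds. The sum of one independent sample from each round has radius at most $2R/\theta$, and it has overlap at least $\theta/2$ in every removed direction.

Apply Lemma~\ref{lem:amp} to this noise with parameter $\theta/2$ and with $s$ the least power of two that is at least $2/\rho$. Then apply Lemma~\ref{lem:metro} with $g=1$. The resulting algorithm has height $O_\rho(R)$ and deletes each term with probability at most $3\rho+\rho$.
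\end{proof}

\section*{AI Usage Disclosure}
This paper, including its proofs, was produced by an AI system, taking \cite{BDL26} as its starting point. The attributions to \cite{GFL26,KL26,SV25,SV26} were not checked against the originals. Everything needed from those papers is proved here.

\appendix

\section{From Noise to Full Colorings}

The following lemma and its proof are not new. They are the form that Karingula and Lovett \cite{KL26} gave to the argument of Guo, Fang and Lu \cite{GFL26}.

\begin{lemma}[\cite{GFL26,KL26}]\label{lem:split}
Let $P$ be a finitely supported distribution on a real vector space, with mean $\bar p$. Suppose that shifting $P$ by any of $v_1,\dots,v_k$ changes it by at most $1/3$ in total variation. Then there are signs $\chi_i\in\{-1,1\}$ with $\bar p+\frac16\sum_i\chi_iv_i\in\conv(\supp P)$.
\end{lemma}

\begin{proof}
We use induction on $k$, the case $k=0$ being trivial. Let $v=v_k/2$, and define a distribution with one extra coordinate by
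\[
P'(x,0)=\tfrac12\max\{P(x+v),P(x-v)\},\qquad P'(x,1)=\tfrac12\min\{P(x+v),P(x-v)\}.
\]
Its mean is $(\bar p,\gamma)$ for some $\gamma\ge1/3$. Sorting two numbers is a contraction in $\ell_1$. So for $i<k$, shifting $P'$ by $(v_i,0)$ changes it by at most $1/3$. By induction, there is a point $p=\bar p+\frac16\sum_{i<k}\chi_iv_i$ such that $(p,\gamma)$ is a convex combination of points in $\supp P'$.

In this combination, each point $(x,0)$ has at least one of $x\pm v$ in $\supp P$. Each point $(x,1)$ has both, and these points have total weight $\gamma$. Hence, for some $t$ with $|t|\le1-\gamma\le2/3$, all points $p+t'v$ with $|t'-t|\le\gamma$ lie in $\conv(\supp P)$. This range of $t'$ contains $1/3$ or $-1/3$, and $v/3=v_k/6$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:her}]
Given $S\subseteq[n]$, apply Lemma~\ref{lem:split} to $\mu_0^{(8)}$ and the vectors $e_j$ with $j\in S$. By \eqref{eq:noise}, the resulting signs satisfy
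\[
\Big\|\sum_{j\in S}\chi_ja_j\Big\|\le12\rad(\mu_0^{(8)})=O(\pdisc(A)).
\]
The second assertion follows from Theorem~\ref{thm:main}.
\end{proof}

\section{Prefix Sums and Boxes}\label{app:boxes}

Here the norm is $\ell_\infty$. Let $A_d$ be the matrix with rows and columns indexed by $[N]^d$ whose $(i,j)$ entry is $1$ if $j\le i$ coordinatewise, and $0$ otherwise. Thus $A_1$ is the prefix-sum matrix.

\paragraph{From Privacy to Discrepancy.}
Theorem~1 of \cite{BDL26} gives $\err^{1/2,\delta}(A_1)=\Omega(\log^{3/2}N)$ for a sufficiently small constant $\delta>0$. By Theorem~\ref{thm:main}, $\pdisc_N(A_1)=\Omega(\log^{3/2}N)$. Take a sequence $j_1,\dots,j_N$ attaining this value, and place a point at $(t,j_t)$ for each $t$. Coordinate $i$ of the $t$-th partial sum is the total color in the rectangle $[1,t]\times[1,i]$. So every coloring of at least half of these points has a rectangle with imbalance $\Omega(\log^{3/2}N)$.

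\paragraph{From Discrepancy to Privacy.}
Theorem~1.1 of \cite{Lei26} implies the following for every fixed $d\ge1$. There is a constant $0<\rho_d\le1/2$ such that, for all large $N$, some set of $N$ points in $(0,1)^{d+1}$, with distinct values in each coordinate, has this property: every subset omitting at most $\rho_dN$ points has discrepancy $\Omega_d(\log^{d+1/2}N)$ with respect to boxes anchored at the origin.

Order these points by their last coordinate, and replace the other coordinates by their ranks. This gives a sequence of columns of $A_d$. The total color in any nonempty anchored box is a coordinate of a partial sum. By Theorem~\ref{thm:thin}, the sequence admits a $\chi$ with at most $\rho_dN$ zeros and height $O_d(\pdisc(A_d))$. Hence $\pdisc(A_d)=\Omega_d(\log^{d+1/2}N)$, and Theorem~\ref{thm:main} gives
\[
\err^{\eps,\delta}(A_d)=\Omega_{d,\eps,\delta}(\log^{d+1/2}N)
\]
for all fixed $\eps\ge0$ and $0<\delta<1$. For $d=1$, this is the continual counting bound.

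\end{document}
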